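# Square-Root Limit of Exact Separated Trust Region Updates for Diagonal Gaussian Policies on Strongly Concave Rewards

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Separate trust regions for the mean and the variance of a Gaussian policy add a variance radius to the tunable parameters, and entropy maximization adds a temperature. We determine how much this freedom can gain when updates are exact and the covariance is diagonal. Consider one-state problems whose reward is smooth and strongly concave, with condition number $\kappa\ge10$ and action dimension $d\ge2$. Let the mean move by at most $\epsilon\le1/2$ in standardized distance per update.

We construct a reward on which reducing the error to a fraction $\xi\le1/2$ of its initial value takes $\Omega(\epsilon^{-1}\sqrt{\kappa d}\log(1/\xi))$ updates. This holds for every variance rule and temperature schedule, even those chosen with knowledge of the reward. Separated trust regions attain the bound with a constant variance radius and a suitable initial variance. A joint KL region without an entropy bonus needs asymptotically $\Theta(\epsilon^{-2}\kappa d\log(1/\xi))$ updates in the worst case. In this setting, separation therefore gains a square root, and no further tuning of the variance improves the order.

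## KEYWORDS

Reinforcement learning, Trust region, Gaussian policy, Lower bound

## 1 INTRODUCTION

Policy optimization for continuous control usually works with diagonal Gaussian policies and limits the size of each update. Trust region policy optimization (TRPO) does this with one KL constraint [9]. The variance then has two roles. It determines how strongly the reward is smoothed, and it sets the unit in which the movement of the mean is measured. When the variance falls too early, the mean slows down.

Several remedies give the variance its own controls. Abdolmaleki et al. use different KL budgets for mean and covariance [1]. Pajarinen et al. bound the loss of entropy [8], and Otto et al. enforce separate constraints by projection [7]. Zou et al. propose STRMV, which combines an annealed entropy bonus with a separate bound on the change of the log standard deviation [11]. Their theory concerns a single update, and their evidence for faster learning is experimental. It leaves open how much these controls can gain, and whether better schedules could gain more.

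The closest rate analysis we know is in [8]. It treats a scalar quadratic reward with constant Lagrange multipliers, where entropy control turns $O(1/n)$ convergence of the mean into geometric convergence. Carmon et al. give tight bounds for minimizing a fixed convex function with an oracle for balls of a fixed radius [2]. Here, changing the variance changes both the ball and the function. Sharon and Kuhnle count natural gradient steps toward a target distribution under a KL objective [10]. Morinaga et al. bound the rate of an evolution strategy that draws one sample per step [4]. We know of no earlier tight bound in $\kappa$ and $d$ for exact Gaussian trust region updates under arbitrary variance rules.

This paper gives such a bound for diagonal covariances and smooth strongly concave rewards, with $\kappa\ge10$ and $d\ge2$. The hard reward is built from narrow funnels. A small variance makes the steps short, while a large variance pushes the mean away from the tip of a funnel. We show that unequal and time-varying variances cannot avoid this conflict. Separated regions match the resulting bound. They also do so locally in MDPs with Lipschitz transitions and smooth strongly concave optimal action values, at a rate independent of the horizon. We then find the worst-case asymptotic rate of the joint KL region at zero temperature, and examine annealing and scalar actions.

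## 2 PRELIMINARIES

### 2.1 Gaussian Policies and Maximum Entropy

Consider an MDP with finitely many states, actions in $\mathbb R^d$ and discount $\gamma<1$. At each state the policy draws $a=\mu+\sigma Z$, where $Z\sim\mathcal N(0,I_d)$ and $\sigma\in(0,\infty)^d$. Products and quotients of vectors are taken coordinatewise, and $|\cdot|$ is the Euclidean norm. Primes mark the new policy.

At temperature $\alpha\ge0$, an update maximizes at each state

$$\mathbb E\,Q^\pi(s,\mu'+\sigma'Z)+\alpha\sum_i\log\sigma_i', \tag{1}$$

where $Q^\pi$ is the soft action value of the old policy. We use (1) only when there is one state or $\alpha=0$. In these cases it is the statewise form of the surrogate in [11, eq. (17)].

Let $\mathcal F(\kappa,d)$ be the class of 1-strongly convex functions on $\mathbb R^d$ with $\kappa$-Lipschitz gradient and minimum value $0$. We write $a^*$ for the minimizer. A *one-state problem* has reward $-f$ with $f\in\mathcal F(\kappa,d)$. Its error per time step is

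$$F(\theta)=\mathbb E f(\mu+\sigma Z),\qquad\theta=(\mu,\sigma).$$

Maximizing (1) then means minimizing $F(\theta')-\alpha\sum_i\log\sigma_i'$, so the surrogate causes no approximation error. We write $F_n$ for the error after $n$ updates.

The function $F$ is continuously differentiable and 1-strongly convex, with minimum $0$ at $(a^*,0)$. It satisfies

$$f(\mu)\le F(\mu,\sigma)\le f(\mu)+\tfrac\kappa2|\sigma|^2,\qquad \frac{\partial F}{\partial\sigma_i}=h_i\sigma_i\ \text{ with }h_i\in[1,\kappa]. \tag{2}$$

Facts of this kind are standard [3, 6], and Appendix A proves them.

### 2.2 Joint and Separated Trust Regions

A *joint step* maximizes (1) subject to

$$D_{KL}(\pi\,\|\,\pi')\le\epsilon^2/2,\qquad\max_i|\log(\sigma_i'/\sigma_i)|\le\eta. \tag{3}$$

These are the constraints of [11, eq. (23)]. The case $\alpha=0$, $\eta=\infty$ is exact TRPO.

A *separated step* maximizes (1) subject to

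$$|(\mu'-\mu)/\sigma|\le\epsilon,\qquad\max_i|\log(\sigma_i'/\sigma_i)|\le\eta. \tag{4}$$

This is the hard-constraint counterpart of the two clipping ranges of STRMV. Its mean constraint is also the one in [7].

## 3 LIMIT OF SEPARATED TRUST REGIONS

### 3.1 Arbitrary Variance Rules

To cover all schedules at once, we leave the variance free.

**Definition.** A step $(\mu,\sigma)\to(\mu',\sigma')$ is *admissible with radius $\epsilon$* if there are $\epsilon'\in[0,\epsilon]$ and weights $w_i\in[\sigma_i'/2,\,2\sigma_i']$ such that

$$\mu'=\arg\min\{F(x,\sigma'):\ |(x-\mu)/w|\le\epsilon'\}. \tag{5}$$

No relation between $\sigma$ and $\sigma'$ is required, and the return is allowed to decrease.

The entropy does not depend on the mean. Fixing $\sigma'$ at its optimal value therefore shows that every separated step with $\eta\le\log2$ is admissible, with $w=\sigma$. The divergence in (3) equals $\frac12|(\mu'-\mu)/\sigma'|^2$ plus a nonnegative function of the variances. Hence every joint step is admissible as well, with $w=\sigma'$. Both statements hold at every temperature.

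### 3.2 Funnel Reward and Lower Bound

Smoothing does not move the minimizer of a quadratic, so one admissible step with a large variance finds it. A hard reward must make smoothing harmful at every scale. For $N\ge2$ and $M=N-1$, define

$$\phi(a_1,a_2)=\tfrac12(a_1^2+a_2^2)+\tfrac12(Ma_1-Na_2)_+^2+\tfrac12(Ma_2-Na_1)_+^2.$$

The two penalties vanish on a cone of angle about $1/N$ around the positive diagonal. The minimizer is the tip of this cone.

Given $\kappa\ge10$, take $N=(1+\sqrt{\kappa-1})/2$ and set

$$f^\dagger(a)=\sum_{j=1}^{\lfloor d/2\rfloor}\phi(a_{2j-1},a_{2j}), \tag{6}$$

adding $a_d^2/2$ when $d$ is odd. We measure progress by the smaller mean coordinate in each pair.

**Lemma 3.1.** *Consider an admissible step on $f^\dagger$ and one pair of coordinates in (6). Let $z$ and $z'$ be the smaller mean coordinate of the pair before and after the step. Let $\ell$ be the norm of $(\mu'-\mu)/w$ restricted to the pair. If $z>0$, then*

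$$z'\ge\frac{z}{1+30\ell/N}.$$

The variances do not appear in this inequality. Since all pairs share one mean budget, it gives the main result (see Appendix B for both proofs).

**Theorem 3.2.** *Let $\kappa\ge10$ and $d\ge2$. Then $f^\dagger\in\mathcal F(\kappa,d)$. Start from $\mu_0=\mathbf 1$ and any $\sigma_0$. Every sequence of admissible steps with radii $\epsilon_0,\epsilon_1,\dots$ satisfies*

$$F_n\ge f^\dagger(\mu_n)\ge\frac23\,f^\dagger(\mu_0)\exp\Big(-\frac{208}{\sqrt{\kappa d}}\sum_{k<n}\epsilon_k\Big).$$

The bound holds for each sequence, so it covers adaptive and randomized schedules. It also applies if the final policy is run without noise.

### 3.3 Matching Separated Trust Regions

A constant variance radius attains this rate. We prove this for MDPs, with $V^*$ and $Q^*$ denoting the unregularized optimal values (see Appendix C).

**Theorem 3.3.** *Let $\kappa d\ge2$ and $0<\epsilon\le1$. Suppose that at every state $f_s=V^*(s)-Q^*(s,\cdot)$ belongs to $\mathcal F(\kappa,d)$, and that $\|P(\cdot|s,a)-P(\cdot|s,a')\|_1\le G|a-a'|$. Start with all standard deviations equal to $\rho_0$, where*

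$$\max_sf_s(\mu_0(s))\le\tfrac12\kappa d\rho_0^2,\qquad 8G\kappa d\rho_0\le1-\gamma. \tag{7}$$

*Then separated steps with $\alpha=0$ and $\eta=\epsilon/(12\sqrt{\kappa d})$ satisfy*

$$(1-\gamma)\|V^*-V^{\pi_n}\|_\infty\le\kappa d\rho_0^2\exp\Big(-\frac{n\epsilon}{6\sqrt{\kappa d}}\Big).$$

*The variance stays the same at all states.*

For $G>0$ this is a local result, and the horizon affects the starting condition but not the rate. With one state we have $G=0$, and any initial mean $\mu_0\ne a^*$ is allowed with $\rho_0^2=2f(\mu_0)/(\kappa d)$.

Now let $\kappa\ge10$, $d\ge2$, $\epsilon\le1$ and $\xi\le1/2$. Let $n(\xi)$ be the worst-case number of admissible steps needed to reach $F_n\le\xi f(\mu_0)$ under the best choice of variances. The two theorems give

$$\frac{\sqrt{\kappa d}}{208\,\epsilon}\log\frac{2}{3\xi}\ \le\ n(\xi)\ \le\ \Big\lceil\frac{6\sqrt{\kappa d}}{\epsilon}\log\frac2\xi\Big\rceil. \tag{8}$$

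## 4 ANALYSIS

This section examines three further matters for one-state problems: (a) the gain over a single KL region, (b) the effect of the temperature, and (c) the need for two action coordinates.

### 4.1 Comparison with the Joint Region

**Theorem 4.1.** *Run joint steps with $\alpha=0$, $\eta=\infty$ and $0<\epsilon\le1/2$.*

*(a) For every $f\in\mathcal F(\kappa,d)$, every start and every $n\ge1$, with $S_0=\sum_i\sigma_{0,i}^{-2}$,*

$$F_n\le F_0\Big(1+\frac{\epsilon^2}{(\kappa+2)d+\sqrt{2S_0F_0/n}}\Big)^{-n}.$$

*(b) For $\kappa\ge10$ and $d\ge2$, there is a quadratic $f\in\mathcal F(\kappa,d)$ with the following property. From $\mu_0=\mathbf 1$ and any isotropic initial variance,*

$$F_n\ge c\exp\Big(-\frac{16n\epsilon^2}{\kappa d}\Big),$$

*where $c>0$ does not depend on $n$.*

The proof is in Appendix D. In the worst case, exact TRPO thus takes asymptotically $\Theta(\kappa d/\epsilon^2)$ updates per digit of accuracy. This is the square of the cost in (8).

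The gain does not come from larger steps. By inequality (9) in Appendix A, the region of Theorem 3.3 with mean radius $\epsilon/2$ lies inside the joint region of radius $\epsilon$. The smaller region is faster in the worst case because it prevents the variance from shrinking too early.

### 4.2 Temperature Schedule Analysis

Theorem 4.1 concerns zero temperature. From a warm start, geometric annealing gives the same square-root gain (see Appendix E). Let $\psi_\alpha$ be the function $F/\alpha-\sum_i\log\sigma_i$ minus its minimum value.

**Proposition 4.2.** *Let $f\in\mathcal F(\kappa,d)$ and $0<\epsilon\le1/2$. Suppose $\psi_{\alpha_0}(\theta_0)\le d$ and $\kappa\sigma_{0,i}^2\ge\alpha_0>0$ for all $i$. Run joint steps with any $\eta_k\in[\epsilon/4,\infty]$ and*

$$\alpha_k=\alpha_0\Big(1+\frac{\epsilon}{120\sqrt{\kappa d}}\Big)^{-k}.$$

*Then $F_n\le4d\alpha_n$ for all $n$.*

Each of the two controls in STRMV can therefore reach the optimal order on its own. By Theorem 3.2, their gains do not multiply.

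### 4.3 Dimension Analysis

The derivation in [11] is written for a scalar action. A funnel needs two dimensions, and in one dimension the dependence on $\kappa$ is much weaker. Here we obtain the exact contraction factor (see Appendix F).

**Theorem 4.3.** *Let $d=1$, $\kappa>1$ and $\epsilon>0$, and consider admissible steps with $w=\sigma'$. Let $b$ be the positive root of $b=(\kappa-1)\mathbb E(Z-b)_+$, and put $\beta=b/(b+\epsilon)$.*

*(a) For $f(a)=\frac12a^2+\frac{\kappa-1}2(-a)_+^2$ and $\mu_0>0$, every such sequence has $\mu_n\ge\beta^n\mu_0$.*

*(b) For every $f\in\mathcal F(\kappa,1)$ and $R>0$ with $|\mu_0-a^*|\le R$, the choices $\sigma_{k+1}=\beta^kR/(b+\epsilon)$ and $\epsilon'=\epsilon$ give $|\mu_n-a^*|\le\beta^nR$.*

Since $\log\mathbb E(Z-b)_+\sim-b^2/2$ as $b\to\infty$, we have $b\sim\sqrt{2\log\kappa}$ as $\kappa\to\infty$. A second action coordinate thus raises the cost per digit from order $\sqrt{\log\kappa}/\epsilon$ to order $\sqrt\kappa/\epsilon$.

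## 5 CONCLUSION

We have determined what control of the variance can achieve for exact updates of diagonal Gaussian policies on smooth strongly concave one-state problems. For $\kappa\ge10$, $d\ge2$ and $\epsilon\le1/2$, separation lowers the worst-case asymptotic cost per digit from order $\kappa d/\epsilon^2$ for unregularized TRPO to order $\sqrt{\kappa d}/\epsilon$. No variance rule or temperature schedule lowers the order further.

The results do not cover sampled or clipped updates, full covariance matrices, or regions centered at an extrapolated mean as in [2]. A better worst-case order would have to come from leaving the class (5) in some such way.

## 6 APPENDIX

### A. Proof of basic properties

The function $F(\theta)-\frac12|\theta|^2$ is the expectation of the convex function $f-\frac12|\cdot|^2$ at $\mu+\sigma Z$. So $F$ is 1-strongly convex on $\mathbb R^{2d}$. It is nonnegative and vanishes at $(a^*,0)$. Since $\nabla f$ is Lipschitz, we may differentiate under the expectation.

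Jensen's inequality and smoothness give the first part of (2). For the second, put $a=\mu+\sigma Z$ and let $e_i$ be the $i$th unit vector. Then

$$\partial F/\partial\sigma_i=\mathbb E\big[Z_i\big(\partial_if(a)-\partial_if(a-\sigma_iZ_ie_i)\big)\big],$$

and the integrand lies between $\sigma_iZ_i^2$ and $\kappa\sigma_iZ_i^2$.

Next put $u_i=(\mu_i'-\mu_i)/\sigma_i$ and $v_i=\sigma_i'/\sigma_i$. Then $D_{KL}(\pi\|\pi')=\sum_iK(u_i,v_i)$, where

$$K(u,v)=\log v+\frac{1+u^2}{2v^2}-\frac12\ge0.$$

From $\log v\le v-1$ we get

$$K(u,v)\le\frac{u^2+(2v+1)(v-1)^2}{2v^2}\le u^2+2(v-1)^2\qquad(v\ge0.9). \tag{9}$$

We have $K_{uu}>0$, and the Hessian determinant is $(3-u^2-v^2)/v^6$. So $K$ is convex on the half disc $u^2+v^2\le3$, $v>0$.

Outside this half disc, $K\ge\frac12\log3-\frac13>\frac18$. For $v\le\sqrt3$ this follows from $K\ge\log v+2/v^2-1$, which is decreasing in $v$ there. For $v\ge\sqrt3$ it follows from $K\ge K(0,\sqrt3)$. Also, $K\ge\frac12(1-\log2)>\frac18$ when $v^2\le\frac12$.

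Hence for $\epsilon\le1/2$ the KL region is compact and convex, the divergence is convex on it, and $\sigma_i^2/\sigma_i'^2\le2$ throughout it.

### B. Proof of the lower bound

**Proof of Lemma 3.1.** By the symmetry of $\phi$, label the pair so that its new mean $(x,y)$ has $x\le y$. Then $z'=x$, and we may assume $x<z$. Let $(p,q)$ be the new standard deviations, and let $(\Delta_1,\Delta_2)$ be the old mean minus the new mean. Then $\Delta_1\ge z-x>0$.

Let $(g_1,g_2)$ be the gradient of $F$ in these two mean coordinates at the new policy. The optimality condition for (5) is

$$g_i=\nu\Delta_i/w_i^2\quad\text{for some }\nu\ge0. \tag{10}$$

In particular $g_1\ge0$. It suffices to prove that $x>0$ and $\Delta_1\le30\ell x/N$.

Put $U_1=Ma_1-Na_2$ and $U_2=Ma_2-Na_1$. Under the new policy,

$$g_1=x+M\,\mathbb E(U_1)_+-N\,\mathbb E(U_2)_+,\qquad g_2=y+M\,\mathbb E(U_2)_+-N\,\mathbb E(U_1)_+.$$

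The means satisfy $\mathbb EU_1=Mx-Ny\le-x\le My-Nx=\mathbb EU_2$. The standard deviations are

$$s_1=\sqrt{M^2p^2+N^2q^2},\qquad s_2=\sqrt{N^2p^2+M^2q^2},$$

and they satisfy $Ms_1<Ns_2$.

Let $\Psi(m,s)=\mathbb E(m+sZ)_+$ for a scalar standard normal $Z$. This function is positively homogeneous, strictly increasing in each argument, and convex in $m$. At $m=0$ its slope in $m$ is $1/2$ and its value is $c_0s$, where $c_0=1/\sqrt{2\pi}$. Hence

$$\Psi(m,s)\ge c_0s+m/2. \tag{11}$$

*Step 1: $x>0$ and $g_1\le\frac32x$.* Monotonicity and homogeneity give

$$0\le g_1<x+\Psi(-Mx,Ns_2)-\Psi(-Nx,Ns_2).$$

If $x\le0$, the right side is at most $0$, which is impossible. So $x>0$. The slope of $\Psi$ in $m$ is at most $1/2$ for $m\le0$, so $g_1\le\frac32x$.

*Step 2: $y\le3x$.* Since $\mathbb EU_1<0$, we have $M\,\mathbb E(U_1)_+\le c_0Ms_1\le c_0Ns_2$. Applying (11) to $U_2$ gives

$$0\le g_1\le x-\tfrac N2(My-Nx).$$

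Thus $y\le\frac{N+2/N}{N-1}\,x\le3x$, because $N\ge2$.

*Step 3: a bound on $g_2$.* We have $\mathbb EU_1+\mathbb EU_2=-(x+y)$. By (11),

$$g_2\le g_1+g_2=x+y-\mathbb E(U_1)_+-\mathbb E(U_2)_+\le\tfrac32(x+y)-c_0(s_1+s_2).$$

Moreover $s_1+s_2\ge(M+N)(p+q)/\sqrt2$ and $M+N\ge\frac32N$. Since $3c_0/(2\sqrt2)>2/5$, Step 2 yields

$$g_2\le6x-\tfrac25N(p+q). \tag{12}$$

*Step 4: if $p\ge q$, then $Np\le4x$.* In this case $s_1\le s_2$. Therefore

$$0\le g_1\le x+(M-N)\Psi(-x,s_2)\le\tfrac32x-c_0Np,$$

and $3/(2c_0)<4$.

*Step 5: the displacement.* If $Np\le15x$, then $\Delta_1\le\ell w_1\le2\ell p\le30\ell x/N$.

Otherwise Step 4 gives $q>p$, and (12) gives $g_2\le-\frac25Nq$. In particular $\nu>0$. Using (10), Step 1 and $|\Delta_2|\le\ell w_2$, we obtain

$$\Delta_1=|\Delta_2|\frac{w_1^2g_1}{w_2^2|g_2|}\le\ell\,\frac{4p^2\cdot\frac32x}{\frac q2\cdot\frac25Nq}\le\frac{30\ell x}{N}.\qquad\square$$

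**Proof of Theorem 3.2.** The function $\phi$ is continuously differentiable, piecewise quadratic and 1-strongly convex, with minimum $0$. On each piece its Hessian is at most

$$I+\begin{pmatrix}M^2+N^2&-2MN\\-2MN&M^2+N^2\end{pmatrix},$$

whose largest eigenvalue is $1+(2N-1)^2=\kappa$. So $f^\dagger\in\mathcal F(\kappa,d)$.

There are $B=\lfloor d/2\rfloor\ge d/3$ pairs. In step $k$ their lengths satisfy $\sum_j\ell_j^2\le\epsilon_k^2$, so $\sum_j\ell_j\le\sqrt B\,\epsilon_k$. By Lemma 3.1 all the $z_j$ stay positive. Since $N\ge\sqrt\kappa/2$, the average of $\log z_j$ falls in step $k$ by at most

$$\frac{30\epsilon_k}{N\sqrt B}\le\frac{104\,\epsilon_k}{\sqrt{\kappa d}}.$$

This average starts at $0$. By the inequality of arithmetic and geometric means,

$$f^\dagger(\mu_n)\ge\sum_jz_j^2\ge B\exp\Big(\frac2B\sum_j\log z_j\Big).$$

Finally, $B\ge d/3=\frac23f^\dagger(\mathbf 1)$. $\square$

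### C. Proof of the matching upper bound

We compare each step with a point on the segment to the optimum, as in the usual analysis of repeated ball minimization [2].

Let $F_s$ be the Gaussian average of $f_s$, and let $W_k$ be the maximum of $F_s$ over states under $\pi_k$. The Bellman equation gives $V^*-V^{\pi_k}=(I-\gamma P^{\pi_k})^{-1}(F_s)_s$. Hence $0\le V^*-V^{\pi_k}\le W_k/(1-\gamma)$.

Put $\rho_k=\rho_0e^{-\eta k}$. Theorem 3.3 follows once we show that $\sigma_k=\rho_k\mathbf 1$ at all states and $W_k\le\kappa d\rho_k^2$. For $k=0$ this follows from (2) and (7). Assume it for $k$.

At state $s$ the step minimizes the Gaussian average of $f_s+E_s$, where

$$E_s(a)=\gamma\sum_{s'}P(s'|s,a)\,(V^*-V^{\pi_k})(s').$$

The Lipschitz constant of $E_s$ is at most $GW_k/(1-\gamma)\le\rho_k/8$. Its Gaussian average obeys the same Lipschitz bound in $\mu'$ and in each $\sigma_i'$.

On the region (4), we have $\partial F_s/\partial\sigma_i'\ge\rho_ke^{-\eta}>\rho_k/8$. The objective is therefore strictly increasing in each $\sigma_i'$, which forces $\sigma_{k+1}=\rho_{k+1}\mathbf 1$.

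Let $a_s^*$ minimize $f_s$, and put $\lambda=\epsilon/\sqrt{2\kappa d}$. Strong convexity gives $|\mu_k-a_s^*|\le\sqrt{2\kappa d}\,\rho_k$, so $\bar\mu=(1-\lambda)\mu_k+\lambda a_s^*$ is feasible. Also $|\mu_{k+1}-\bar\mu|\le2\epsilon\rho_k$. Optimality, monotonicity in $\sigma$, convexity and (2) give

$$\begin{aligned}F_s(\mu_{k+1},\sigma_{k+1})&\le F_s(\bar\mu,\sigma_k)+\epsilon\rho_k^2/4\\&\le(1-\lambda)\kappa d\rho_k^2+\lambda\kappa d\rho_k^2/2+\epsilon\rho_k^2/4\\&\le(1-\lambda/4)\,\kappa d\rho_k^2.\end{aligned}$$

The last line uses $\epsilon\le\lambda\kappa d$, which holds because $\kappa d\ge2$. Since $\lambda/4\ge2\eta$, we get $W_{k+1}\le\kappa d\rho_{k+1}^2$. $\square$

### D. Proof of the rate for the joint region

By Appendix A, each step is a convex program with a unique solution and a strictly feasible point. Since $\nabla_\sigma F\ne0$, the constraint is active, and $\tau\nabla F+\nabla D_{KL}=0$ at the solution for some $\tau>0$.

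Evaluate $F'=F(\theta')$, $g=\nabla_\mu F$ and $h_i$ at the new policy. In coordinates the optimality condition reads

$$\mu_i-\mu_i'=\tau\sigma_i'^2g_i,\qquad\frac{\sigma_i^2}{\sigma_i'^2}=1+\sigma_i'^2(\tau h_i-\tau^2g_i^2). \tag{13}$$

Summing the second equation and using $D_{KL}=\epsilon^2/2$ gives

$$\tau\sum_ih_i\sigma_i'^2=\epsilon^2+\sum_i\log\frac{\sigma_i^2}{\sigma_i'^2}\le\tfrac14+d\log2\le d. \tag{14}$$

**Proof of Theorem 4.1(a).** Convexity of $F$ and of the divergence gives

$$F(\theta)-F'\ge\tau^{-1}\langle\nabla D_{KL}(\theta'),\theta'-\theta\rangle\ge\frac{\epsilon^2}{2\tau}. \tag{15}$$

It remains to show that $\tau F'$ cannot be large on average. We track $S=\sum_i\sigma_i^{-2}$.

Put $c_i=\tau h_i-\tau^2g_i^2$. By (13), $\sigma_i'^{-2}-\sigma_i^{-2}=c_i\sigma_i'^2/\sigma_i^2$. This is at most $c_i$, because $\sigma_i'\le\sigma_i$ exactly when $c_i\ge0$.

Strong convexity between $\theta'$ and $(a^*,0)$ gives $F'\le\frac12|g|^2+\sum_ih_i\sigma_i'^2$. With (14), this yields $\tau^2|g|^2\ge2\tau^2F'-2d\tau$. Hence, with $A=(\kappa+2)d$,

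$$S'\le S+A\tau-2\tau^2F'.$$

Let $x_k=\tau_kF_{k+1}$. Multiplying by $F_{k+1}\le F_k$ gives

$$S_{k+1}F_{k+1}\le S_kF_k+Ax_k-2x_k^2.$$

Sum over $k<n$, and let $\bar x$ be the average of these $x_k$. Then $2\bar x^2\le A\bar x+S_0F_0/n$, so $2\bar x\le A+\sqrt{2S_0F_0/n}$.

By (15), $F_k/F_{k+1}\ge1+\epsilon^2/(2x_k)$. The function $x\mapsto\log(1+\epsilon^2/(2x))$ is convex and decreasing, so Jensen's inequality completes the proof. $\square$

**Proof of Theorem 4.1(b).** Take $f(a)=\frac12a^\top Ha$ with $H=\kappa I-(\kappa-1)\mathbf 1\mathbf 1^\top/d$. Its eigenvalues are $1$ and $\kappa$, and $H\mathbf 1=\mathbf 1$. Every $h_i$ equals the diagonal entry $h\ge(\kappa+1)/2$. Put $m=h-3$, so that $m\ge\kappa/4$.

Uniqueness and permutation symmetry keep the iterates of the form $(y\mathbf 1,\rho\mathbf 1)$. For one step, put $t=\tau\rho'^2$, $u=(y-y')/\rho'$ and $R=y/\rho$. Then (13) becomes

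$$y=(1+t)y',\qquad\rho^2/\rho'^2=1+ht-u^2.$$

Thus $y$ stays positive and $u=tR'$. The KL constraint gives $u^2\le\epsilon^2/d$, and (14) gives $t\le1$. Consequently

$$\frac{R'^2}{R^2}=\frac{1+ht-u^2}{(1+t)^2}\ge1+\frac{mt-u^2}{(1+t)^2}. \tag{16}$$

Let $R_*=m\sqrt d/\epsilon$. If $R'<R$, then $mt<u^2$, so $R'=u/t>m/u\ge R_*$. Therefore $\min(R,R_*)$ never decreases.

Call a step *fast* if $t\ge2\epsilon^2/(md)$. A fast step has $R'=u/t\le R_*/2$, and (16) gives $R'^2\ge(1+\epsilon^2/(4d))R^2$. Each fast step thus multiplies the bounded quantity $\min(R,R_*)$ by at least a fixed factor greater than $1$. So only finitely many steps are fast.

Every other step has $y'\ge ye^{-t}\ge y\exp(-8\epsilon^2/(\kappa d))$. The claim follows from $F_n\ge dy_n^2/2$. $\square$

### E. Proof for the temperature schedule

The proof of Proposition 4.2 follows the pattern of short-step path following [5]. Translate so that $a^*=0$, and let $\theta_\alpha$ minimize the convex function $\psi_\alpha$.

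Convexity gives $F(\theta/2)\le F(\theta)/2$, so

$$0\le\psi_\alpha(\theta/2)\le\psi_\alpha(\theta)-F(\theta)/(2\alpha)+d\log2.$$

It follows that

$$\psi_\alpha(\theta)\le d\quad\Longrightarrow\quad F(\theta)\le4d\alpha\ \text{ and }\ |\theta|\le\sqrt{8d\alpha}. \tag{17}$$

It therefore suffices to show that the conditions $\psi_{\alpha_k}(\theta_k)\le d$ and $\kappa\sigma_{k,i}^2\ge\alpha_k$ persist. Assume them at step $k$, which uses temperature $\alpha_k$.

By (17), $|\theta_k-\theta_{\alpha_k}|\le6\sqrt{\kappa d}\,\min_i\sigma_{k,i}$. Put $\lambda=\epsilon/(30\sqrt{\kappa d})$. In the notation of Appendix A, the point $(1-\lambda)\theta_k+\lambda\theta_{\alpha_k}$ has $|u|^2+|v-\mathbf 1|^2\le\epsilon^2/25$. Then $v_i\ge0.9$ and $|\log v_i|\le\epsilon/4$, and (9) shows that the point is feasible. Convexity gives $\psi_{\alpha_k}(\theta_{k+1})\le(1-\lambda)d$.

Lowering the temperature adds $\lambda F/(4\alpha_k)$ to the function $F/\alpha_k-\sum_i\log\sigma_i$. This does not lower its minimum. By (17) it adds at most $\lambda d$ at $\theta_{k+1}$. Hence $\psi_{\alpha_{k+1}}(\theta_{k+1})\le d$.

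Finally, suppose $\kappa\sigma_{k+1,i}^2<\alpha_k$. Then $\sigma_{k+1,i}<\sigma_{k,i}$, so a small increase of $\sigma_{k+1,i}$ preserves both constraints in (3). By (2) it also lowers $\psi_{\alpha_k}$, which contradicts optimality. Hence $\kappa\sigma_{k+1,i}^2\ge\alpha_k\ge\alpha_{k+1}$. $\square$

### F. Proof for scalar actions

Take $a^*=0$. Every $f\in\mathcal F(\kappa,1)$ has derivative at least $a-(\kappa-1)(-a)_+$. Hence

$$\partial_\mu F(\mu,\sigma)\ge\sigma\big[\mu/\sigma-(\kappa-1)\mathbb E(Z-\mu/\sigma)_+\big].$$

The bracket is strictly increasing in $\mu/\sigma$ and vanishes at $b$. Applying the same argument to $f(-a)$ shows that the minimizer of $F(\cdot,\sigma)$ lies in $[-b\sigma,b\sigma]$. For the function in Theorem 4.3(a) equality holds above, so the minimizer is exactly $b\sigma$.

A step projects the minimizer of $F(\cdot,\sigma')$ onto $[\mu-\epsilon'\sigma',\mu+\epsilon'\sigma']$.

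For (a), if $\mu'<\mu$ then $\mu'\ge b\sigma'$. So $\mu\le\mu'+\epsilon\sigma'\le\mu'/\beta$.

For (b), suppose $|\mu_k|\le\beta^kR$. Then

$$|\mu_{k+1}|\le\max\{b\sigma_{k+1},\ \beta^kR-\epsilon\sigma_{k+1}\}=\beta^{k+1}R.\qquad\square$$

## REFERENCES

[1] Abbas Abdolmaleki, Jost Tobias Springenberg, Jonas Degrave, Steven Bohez, Yuval Tassa, Dan Belov, Nicolas Heess, and Martin Riedmiller. Relative entropy regularized policy iteration. *arXiv:1812.02256*, 2018.

[2] Yair Carmon, Arun Jambulapati, Qijia Jiang, Yujia Jin, Yin Tat Lee, Aaron Sidford, and Kevin Tian. Acceleration with a ball optimization oracle. *arXiv:2003.08078*, 2020.

[3] Justin Domke. Provable smoothness guarantees for black-box variational inference. In *ICML*, 2020.

[4] Daiki Morinaga, Kazuto Fukuchi, Jun Sakuma, and Youhei Akimoto. Convergence rate of the (1+1)-evolution strategy on locally strongly convex functions with Lipschitz continuous gradient. *arXiv:2209.12467*, 2022.

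[5] Yurii Nesterov and Arkadii Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[6] Yurii Nesterov and Vladimir Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17:527–566, 2017.

[7] Fabian Otto, Philipp Becker, Ngo Anh Vien, Hanna Carolin Ziesche, and Gerhard Neumann. Differentiable trust region layers for deep reinforcement learning. In *ICLR*, 2021.

[8] Joni Pajarinen, Hong Linh Thai, Riad Akrour, Jan Peters, and Gerhard Neumann. Compatible natural gradient policy search. *arXiv:1902.02823*, 2019.

[9] John Schulman, Sergey Levine, Pieter Abbeel, Michael Jordan, and Philipp Moritz. Trust region policy optimization. In *ICML*, pages 1889–1897, 2015.

[10] Guni Sharon and Alan Kuhnle. How inefficient is natural gradient descent? From exact optimality to $\Theta(\sqrt{\log d})$ divergence. *arXiv:2610.07228*, 2026.

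[11] Luobao Zou, Zhiwei Zhuang, Yin Cheng, Xuechun Wang, and Weidong Zhang. Separated trust regions policy optimization method. In *KDD*, 2019.
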